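# No small linear program approximates k-cuts better than network strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum $k$-cut of an edge-weighted graph has a Lagrangean lower bound that can be computed from network strengths. Ravi and Sinha showed that this bound is within a factor 2 of the optimum, and that it is at least the value of the linear program of Naor and Rabani. We compare it with all linear programming relaxations whose constraints depend only on $k$ and the number of vertices $n$, with arbitrary auxiliary variables.

We prove that for fixed $\varepsilon>0$, large $k$ and $n\ge 12k/\varepsilon$, every such relaxation with integrality gap at most $2-\varepsilon$ has at least $2^{k^{c}}$ inequalities, where $c>0$ depends only on $\varepsilon$. Gap 2 is attained with $O(n^3)$ inequalities. No complexity assumption is used.

This follows from a statement about individual instances. Take any graph of bounded degree and logarithmic girth, with weights in $[0,1]$, and label its vertices at random. Then a given relaxation of size $2^{n^{o(1)}}$ exceeds the Lagrangean bound by at most $o(n)$, with high probability. The same holds for Bernoulli random graphs of constant average degree. For average degree $1\le d\le n^{o(1)}$, a relaxation of polynomial size gains at most $o(dn)$.

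*Keywords:* Combinatorial optimization; Minimum $k$-cut; Lagrangean relaxation; Extended formulations; Random graphs

## 1. Introduction

Several quite different methods approximate the minimum $k$-cut within a factor 2. One of them, due to Ravi and Sinha [21], replaces the requirement of $k$ components by a reward for each component. The resulting lower bound is easy to compute. However, it can be off by a factor close to 2, and the experiments in [21] show that it deteriorates on random graphs as they become denser.

The usual remedy for a weak bound is a stronger formulation, with more variables and more valid inequalities. We show that this remedy fails for the $k$-cut problem unless the formulation is enormous. It fails in the worst case, and it also fails on typical sparse graphs when $k$ is proportional to $n$.

### 1.1. Problem definition

An instance consists of non-negative weights $s$ on the pairs of $V=\{1,\dots,n\}$ and an integer $k\le n$. Missing edges have weight zero. For a partition $P$ of $V$, let $|P|$ be its number of parts, $\chi^P$ the incidence vector of the pairs that it separates, and $s(P)=s\cdot\chi^P$. The optimum and the *Lagrangean bound* are

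$$\mathrm{OPT}(s,k)=\min_{|P|\ge k}s(P),\qquad \mathrm{LB}(s,k)=\max_{b\ge0}\ \min_P\ \big[s(P)+b(k-|P|)\big].$$

A *relaxation* for $(n,k)$ is a polyhedron $K$, in variables $(x,y)$, that contains a point $(\chi^P,y^P)$ for every $P$ with $|P|\ge k$. Its *size* is its number of inequalities. Equations and auxiliary variables $y$ are not counted. Its *value* is

$$\mathrm{val}_K(s)=\inf\{s\cdot x:(x,y)\in K\}.$$

It has *gap at most $\lambda$* if $\mathrm{OPT}(s,k)\le\lambda\,\mathrm{val}_K(s)$ for all $s\ge0$.

This is the standard model of extended formulations [23,5]. The polyhedron need not be symmetric or efficiently constructible, but the weights enter only through the objective. A formulation for partitions with exactly $k$ parts fits the definition after passing to its dominant, which adds $\binom n2$ inequalities.

### 1.2. Related work

The $k$-cut problem is NP-hard, but polynomial for fixed $k$ [10]. Saran and Vazirani [22] gave a $(2-2/k)$-approximation. The Lagrangean bound was proposed by Barahona [1] and by Ravi and Sinha [21], and its inner minimization is Cunningham's attack problem [8].

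Ravi and Sinha proved that $\mathrm{OPT}\le2\,\mathrm{LB}$, and that $\mathrm{LB}$ is at least the value of the spanning tree relaxation of Naor and Rabani [17]. Chekuri, Quanrud and Xu [7] showed that these two bounds coincide when the constraints $x\le1$ are included. Manurangsi [15] ruled out polynomial-time $(2-\varepsilon)$-approximations, assuming the Small Set Expansion Hypothesis and P $\ne$ NP. We know of no earlier unconditional bound of this kind for general linear programs for $k$-cut.

Such bounds are known for constraint satisfaction problems. Charikar, Makarychev and Makarychev [6] constructed Sherali–Adams gaps on sparse graphs. Chan et al. [5] and Kothari, Meka and Raghavendra [14] transferred Sherali–Adams gaps to arbitrary linear programs. Reductions extend these results to other problems, including vertex cover [2,3].

These transfer theorems hide a small instance among many unused variables. That device does not apply directly here, because an unused vertex is a free component. Brown-Cohen and Raghavendra [4] avoid unused variables for random constraint satisfaction problems. Their theorem needs a predicate that supports a pairwise uniform distribution, which the cut predicate does not. In the other direction, large linear programs can be unexpectedly strong for maximum cut [20,13].

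Our proof borrows several ideas:

- Gaussian local distributions with truncated, exponentially decaying correlations come from [6].
- Decomposition into sets with a few fixed coordinates comes from [11,12].
- Evaluation of the resulting pieces through decay of their Fourier components follows [14].
- The use of hypercontractivity against a random pairing of coordinates is in the spirit of [9].

### 1.3. This paper: results and organization

Our main result is Theorem 4.4. It concerns graphs that are locally tree-like and have weighted degrees at most $\Delta$. For almost every labeling of such a graph, a given small relaxation has value at most $\mathrm{LB}(s,k)+\varepsilon\Delta n$. For bounded degree and logarithmic girth, "small" means size at most $2^{n^c}$. Here $c>0$ depends on $\varepsilon$, the degree bound and the ratio of the girth to $\log n$. Since the error is additive, the theorem is informative when $k$ is proportional to $n$.

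The proof starts from a structural result of [21]. The Lagrangean bound interpolates between two nested partitions that differ inside a single part. A true $k$-cut that uses only some of the additional pieces pays for the boundary between the used and the unused ones. We construct local distributions under which that boundary is negligible. Because all the pieces lie in one part, pieces of equal size can be permuted without changing the family of cuts that they generate. This symmetry lets us show that no small linear program can exclude the local distributions.

Section 2 contains preliminaries. Section 3 develops the symmetry argument, and Section 4 applies it to the Lagrangean relaxation. Section 5 treats Bernoulli random graphs and proves the $2^{k^c}$ size bound for gap $2-\varepsilon$, for large $k$ and $n\ge12k/\varepsilon$. Section 6 gives a consequence for minimum bisection and discusses limitations.

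## 2. Preliminaries

### 2.1. Notation

Logarithms are to base 2. The *support* of $s$ is the graph of pairs with positive weight, and distances in a graph count edges. For a permutation $\tau$ of $V$, the relabeled weights $\tau s$ are given by $(\tau s)_{\tau(u)\tau(v)}=s_{uv}$. Thus $(\tau s)(\tau P)=s(P)$. Finite sets carry the uniform distribution unless we say otherwise.

### 2.2. The Lagrangean bound

The function $\mathrm{LB}(s,\cdot)$ is the lower convex envelope of $\mathrm{OPT}(s,\cdot)$ on $[1,n]$ [1]. It is non-decreasing in both arguments. If all weighted degrees are at most $\Delta$, then isolating one more vertex costs at most $\Delta$. Hence all slopes of the envelope are at most $\Delta$.

**Lemma 2.1** (Ravi and Sinha [21]; see also Narayanan [18]). *For every $s$ and $k$ there are partitions $P^-\ne P^+$, with $|P^-|\le k\le|P^+|$, such that $P^+$ arises from $P^-$ by splitting a single part. The function $\mathrm{LB}(s,\cdot)$ is affine between $|P^-|$ and $|P^+|$, where it takes the values $s(P^-)$ and $s(P^+)$. If $\mathrm{LB}(s,k)>0$, every part of $P^+$ is connected in the support of $s$.*

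**Proof.** For generic positive weights, the first two assertions follow from Theorem 3.4 and Corollary 3.5 of [21]. They pass to limits, since $\mathrm{LB}$ is continuous in $s$ and there are finitely many pairs of partitions.

If $\mathrm{LB}(s,k)>0$, then convexity and $\mathrm{LB}(s,1)=0$ make the envelope strictly increasing on $[k,n]$. A disconnected part of $P^+$ could be split at no cost. This would give $\mathrm{LB}(s,|P^+|+1)\le\mathrm{LB}(s,|P^+|)$, a contradiction. □

### 2.3. Certificates of a relaxation

**Lemma 2.2** (Yannakakis [23]). *Let $K$ be a relaxation of size $R$. There are non-negative functions $b_0,\dots,b_R$ on the partitions with at least $k$ parts that have the following property. Whenever $\mathrm{val}_K(s)\ge\theta$, there are $a_0,\dots,a_R\ge0$ such that*

$$s(P)-\theta=\sum_{r=0}^R a_r\,b_r(P)\qquad\text{for all }P\text{ with }|P|\ge k.$$

**Proof.** Let $b_0=1$, and let $b_r(P)$ be the slack of inequality $r$ at $(\chi^P,y^P)$. Apply linear programming duality. □

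### 2.4. Functions on product spaces

Let $\Omega$ and $B$ be finite sets. Every $\varphi:\Omega^B\to\mathbb R$ has a unique orthogonal decomposition $\varphi=\sum_{J\subseteq B}\varphi_J$, in which $\varphi_J$ depends only on the coordinates in $J$ and has mean zero in each of them [19, Chapter 8]. Inclusion–exclusion gives $\|\varphi_J\|_\infty\le2^{|J|}\|\varphi\|_\infty$. The *degree* of $\varphi$ is the largest $|J|$ with $\varphi_J\neq0$.

We use the hypercontractive inequality [19, Theorem 10.21]. If $|\Omega|\le q$, $t\ge2$ and $\varphi$ has degree at most $j$, then

$$\|\varphi\|_t\le(tq)^{j/2}\|\varphi\|_2.\tag{1}$$

Also, for any random variable $\varphi$ and any event $Z$ of probability at least $2^{-t}$,

$$\mathbb E[\varphi^2\mid Z]\le\mathbb E\big[|\varphi|^t\mid Z\big]^{2/t}\le4\|\varphi\|_t^2.\tag{2}$$

A *$D$-local distribution* on $\Omega^B$ is a family of distributions $\mu_J$ on $\Omega^J$, for $|J|\le D$, whose marginals agree. We extend it to a linear functional on all functions by

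$$\widetilde{\mathbb E}\varphi=\sum_{|J|\le D}\mathbb E_{\mu_J}\varphi_J.$$

## 3. Linear programs under random relabeling

Throughout this section, $n$ exceeds a sufficiently large absolute constant $n_0$, and we assume the following.

**(A1)** A group $\Gamma$ of order $q\le n^{0.01}$ acts transitively on $\Omega$. In particular, $|\Omega|\le q$.

**(A2)** The set $B$ has at most $n$ elements, called *blocks*. It is divided into classes, each with at least $n^{0.99}$ blocks.

**(A3)** $D$ is even, $2\le D\le n^{0.01}$, and $\mu$ is a $D$-local distribution on $\Omega^B$. There is a graph on $B$ whose closed neighborhoods have size at most $n^{0.1}$. Whenever $|J|\le D$ and $i\in J$ has no neighbor in $J$, coordinate $i$ is uniform and independent of the others under $\mu_J$.

Let $W$ be the set of pairs $\omega=(\pi,\sigma)$, where $\pi$ is a class-preserving permutation of $B$ and $\sigma\in\Gamma^B$. Each $\omega$ defines a bijection of $\Omega^B$ by

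$$(\omega z)_{\pi(i)}=\sigma_i z_i.$$

For fixed $z$ and uniform $\omega$, the point $\omega z$ is uniform.

Write $\omega_I=(\pi(i),\sigma_i)_{i\in I}$. Since $h(h-1)\cdots(h-j+1)\ge(h/e)^j$, assumption (A2) gives

$$\Pr[\omega_I=\xi]\le n^{-0.98|I|}\qquad\text{for all }I\text{ and }\xi.\tag{3}$$

### 3.1. Structural properties

**Lemma 3.1.** *Let $\varphi$ depend only on the coordinates in $U\subseteq B$.*

(a) *If $|U|\le D$, then $\widetilde{\mathbb E}\varphi=\mathbb E_{\mu_U}\varphi$.*

(b) *$|\widetilde{\mathbb E}\varphi|\le\min(3^{|U|},n^{2D})\,\|\varphi\|_\infty$.*

(c) *$\widetilde{\mathbb E}\varphi=0$ if $\varphi$ has mean zero in a coordinate $i\in U$ that has no neighbor in $U$. The same holds if $\varphi$ has mean zero in each of more than $D$ coordinates.*

**Proof.** Only components with $J\subseteq U$ occur. Part (a) follows from the agreement of marginals. Part (b) follows by summing $2^{|J|}$ over the sets $J\subseteq U$ with $|J|\le D$.

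If $\varphi$ has mean zero in coordinate $i$, then every non-zero component has $i\in J$. Part (c) follows from (A3) in the first case, and from the definition of $\widetilde{\mathbb E}$ in the second. □

The next lemma is the decomposition of [11,12], adapted to permutations.

**Lemma 3.2.** *Every $X\subseteq W$ can be partitioned into a remainder of probability less than $n^{-3D}$ and a number of pieces. Each piece $X'$ has an associated set $I\subseteq B$ such that:*

(a) *$\omega_I$ is constant on $X'$, $|I|\le38D$, and $\Pr[X']\ge n^{-38D}$;*

(b) *$\Pr[\omega_J=\xi\mid X']\le n^{-0.9|J|}$ for all $J$ disjoint from $I$ and all $\xi$.*

*Moreover, for each $i$, the pieces with $|I|=i$ have total probability at most $n^{-0.08i}$.*

**Proof.** Let $Z$ be the part of $X$ not yet removed. While $\Pr[Z]\ge n^{-3D}$, choose a largest $I$ for which some $\xi$ satisfies

$$\Pr[\omega_I=\xi\mid Z]\ge n^{-0.9|I|}.$$

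The empty set always qualifies. Remove the piece $X'=\{\omega\in Z:\omega_I=\xi\}$. The maximality of $I$ gives (b).

By (3),

$$n^{-3D}\le\Pr[Z]\le n^{0.9|I|}\Pr[X']\le n^{-0.08|I|}.$$

This gives (a). It also gives the last assertion, because all pieces with $|I|=i$ lie in the set $Z$ from which the first of them was removed. □

Put $t=41D\log n$, so that $2^{-t}=n^{-41D}$. Given a piece with associated set $I$, call $J\subseteq B\setminus I$ *clustered* if every member of $J$ has a neighbor in $I\cup J$.

**Lemma 3.3.** *Let $X'$ be a piece, and let $b:\Omega^B\to\{0,1\}$ have mean $\beta\ge2^{-t}$. Put $\psi(z)=\mathbb E[b(\omega z)\mid\omega\in X']$. Then $\psi_\emptyset=\beta$, and for $1\le j\le D$,*

$$\sum_{J\text{ clustered},\ |J|=j}\|\psi_J\|_\infty\le\beta\,n^{-0.1j}.$$

**Proof.** Each $\omega$ permutes the coordinates and applies a bijection to each of them. Therefore

$$\psi_J(z)=\mathbb E\big[b_{\pi(J)}(\omega z)\mid X'\big],$$

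and in particular $\psi_\emptyset=\beta$. Let $\mathcal J$ be the family of clustered sets of size $j$.

We first count $\mathcal J$. A graph without isolated vertices has a dominating set containing at most half of its vertices. Hence every $J\in\mathcal J$ lies in the closed neighborhood of $I\cup J_0$, for some $J_0$ with $|J_0|\le j/2$. There are at most $(2n)^{j/2}$ choices of $J_0$, and this neighborhood has at most $39Dn^{0.1}$ elements. Thus

$$|\mathcal J|\le(56Dn^{0.6})^j.\tag{4}$$

Next let $\varphi=\sum_{|U|=j}b_U$. By (1) and (2),

$$\|\varphi\|_2^2=\mathbb E[b\varphi]=\beta\,\mathbb E[\varphi\mid b=1]\le2\beta(tq)^{j/2}\|\varphi\|_2.$$

Consequently

$$\sum_{|U|=j}\|b_U\|_2^2\le4\beta^2(tq)^j.\tag{5}$$

For each $J\in\mathcal J$, choose a point $z^J$ and a sign $e_J$ with $e_J\psi_J(z^J)=\|\psi_J\|_\infty$. Define

$$\Phi(\omega)=\sum_{J\in\mathcal J}e_J\,b_{\pi(J)}(\omega z^J),\qquad v(\pi)^2=\sum_{J\in\mathcal J}\|b_{\pi(J)}\|_2^2.$$

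The sum that we must bound is $\mathbb E[\Phi\mid X']$.

Fix $\pi$ and let $\sigma$ be uniform. The term of $\Phi$ indexed by $J$ depends only on $\sigma_J$. By transitivity, it has mean zero in each $\sigma_i$ with $i\in J$, and its second moment is $\|b_{\pi(J)}\|_2^2$. The terms are therefore orthogonal. So $\Phi$ has degree at most $j$ on $\Gamma^B$ and second moment $v(\pi)^2$.

Apply (1) for each $\pi$, reading $0/0$ as $0$. This gives $\|\Phi/v\|_t\le(tq)^{j/2}$ on $W$. Since $\Pr[X']\ge2^{-t}$, inequality (2) yields

$$\mathbb E[(\Phi/v)^2\mid X']\le4(tq)^j.\tag{6}$$

By Lemma 3.2(b), for $J\in\mathcal J$ and $|U|=j$,

$$\Pr[\pi(J)=U\mid X']\le j!\,q^jn^{-0.9j}\le(Dqn^{-0.9})^j.$$

Together with (4) and (5), this gives

$$\mathbb E[v^2\mid X']\le(56Dn^{0.6})^j\,(Dqn^{-0.9})^j\cdot4\beta^2(tq)^j.\tag{7}$$

By (6), (7) and the Cauchy–Schwarz inequality,

$$\mathbb E[\Phi\mid X']^2\le16\beta^2\big(56D^2q^3t^2n^{-0.3}\big)^j.$$

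The expression in parentheses is $O(n^{-0.23}\log^2n)$, which is at most $n^{-0.2}/16$ for $n\ge n_0$. □

### 3.2. From local distributions to linear programs

For $X\subseteq W$ and $Y\subseteq\Omega^B$, put

$$\varphi^{X,Y}(z)=\Pr_\omega[\omega\in X\text{ and }\omega z\in Y].$$

**Lemma 3.4.** *For all $X$ and $Y$, we have $\widetilde{\mathbb E}\varphi^{X,Y}\ge-n^{-D/50}$.*

**Proof.** Partition $X$ by Lemma 3.2. Consider a piece $X'$ with associated set $I$, and an assignment $y\in\Omega^I$. Let $1_y$ be the indicator of $z_I=y$.

For $\omega\in X'$ and $z_I=y$, the set $\pi(I)$ and the values of $\omega z$ on it are fixed. Let $b$ be the indicator of $Y$ with these coordinates overwritten by these values. Let $\beta$ be the mean of $b$, and put $\psi^{X',y}(z)=\mathbb E[b(\omega z)\mid X']$. This function does not depend on $z_I$, and

$$\varphi^{X,Y}=\varphi^{\rm rem}+\sum_{X'}\Pr[X']\sum_y1_y\,\psi^{X',y},\qquad\|\varphi^{\rm rem}\|_\infty\le n^{-3D}.$$

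If $\beta<2^{-t}$, then $\|\psi^{X',y}\|_\infty\le\beta/\Pr[X']\le n^{-3D}$. The sum of all such terms and $\varphi^{\rm rem}$ has supremum at most $2n^{-3D}$. By Lemma 3.1(b), it contributes at least $-2n^{-D}$.

For any other term, write $\psi=\psi^{X',y}$. Lemma 3.1(c) gives

$$\widetilde{\mathbb E}[1_y\psi]=\beta\,\widetilde{\mathbb E}1_y+\sum_{j=1}^D\ \sum_{J\text{ clustered},\ |J|=j}\widetilde{\mathbb E}[1_y\psi_J].\tag{8}$$

Suppose first that $|I|\le D/2$. For $j\le D/2$, Lemma 3.1(a) shows that the expectations in (8) are taken under true distributions. Hence $\widetilde{\mathbb E}1_y\ge0$, and

$$|\widetilde{\mathbb E}[1_y\psi_J]|\le\|\psi_J\|_\infty\,\widetilde{\mathbb E}1_y.$$

By Lemma 3.3, the first term of (8) outweighs all terms with $j\le D/2$ together. For $j>D/2$ we have $|I\cup J|\le2j$. Lemmas 3.1(b) and 3.3 now give

$$\widetilde{\mathbb E}[1_y\psi]\ge-\sum_{j>D/2}(9n^{-0.1})^j\ge-n^{-0.045D}.$$

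There are at most $q^{D/2}\le n^{0.005D}$ assignments $y$. So these pieces contribute at least $-n^{-0.04D}$ in total.

Suppose next that $|I|=i>D/2$. The same two lemmas give

$$|\widetilde{\mathbb E}[1_y\psi]|\le3^i\sum_{j\ge0}(3n^{-0.1})^j\le2\cdot3^i.$$

By the last assertion of Lemma 3.2, these pieces contribute at least

$$-\sum_{i>D/2}2(3qn^{-0.08})^i\ge-n^{-0.03D}.$$

The three contributions sum to at least $-n^{-D/50}$. □

**Theorem 3.5.** *Assume (A1)–(A3). Let $f:\Omega^B\to\mathbb R$ satisfy $f\le F$, where $F>0$, and let $A\subseteq W$. Suppose that there are non-negative functions $a_r$ and $b_r$ with*

$$f(z)=\sum_{r=0}^Ra_r(\omega)\,b_r(\omega z)\qquad\text{for all }\omega\in A\text{ and }z\in\Omega^B.$$

*Then $\Pr[A]\cdot\widetilde{\mathbb E}f\ge-(R+1)Fn^{-D/50}$.*

**Proof.** Set $a_r=0$ outside $A$, and discard the terms for which $a_r$ vanishes identically. Rescale the others so that $\max a_r=1$. Since $z\mapsto\omega z$ is a bijection, we then have $b_r\le F$ everywhere.

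Averaging over $\omega$ gives

$$\Pr[A]\,f(z)=\sum_r\mathbb E_\omega[a_r(\omega)b_r(\omega z)].$$

Term $r$ is $F$ times the average of $\varphi^{X,Y}(z)$, where $X=\{a_r>u\}$, $Y=\{b_r>Fu'\}$, and $u,u'$ are independent and uniform in $[0,1]$. Apply Lemma 3.4. □

## 4. Optimality of the Lagrangean relaxation

### 4.1. Locally consistent Gaussians

The following lemma is a variant of the local embeddings in [6]. We prove it directly by counting non-backtracking walks.

**Lemma 4.1.** *Let $H$ be a graph with no cycle of length at most $2L$. Suppose that $0<\rho<1$ and*

$$2M^4(L+1)^2\rho^L\le1-\rho.$$

*Define a matrix $\Sigma$ on the vertices of $H$ by $\Sigma_{uu}=1$, by $\Sigma_{uv}=\rho^{\,\mathrm{dist}(u,v)+1}$ if $1\le\mathrm{dist}(u,v)\le L$, and by $\Sigma_{uv}=0$ otherwise. Then every principal submatrix of $\Sigma$ of order at most $M$ is positive semidefinite.*

**Proof.** Let $S$ be a set of at most $M$ vertices. Let $H'$ consist of $S$ and all paths of length at most $L$ between members of $S$. These paths are unique, so $H'$ has $N\le M^2(L+1)$ vertices. Let $A_l$ be the symmetric matrix that counts non-backtracking walks of length $l$ in $H'$, and put $Z(x)=\sum_{l\ge0}x^lA_l$.

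The non-backtracking walks of length at most $L$ from a given vertex have distinct endpoints. Hence at most $N^{a+1}$ non-backtracking walks from that vertex have length in $(aL,(a+1)L]$. The row sums of $\sum_{l>L}\rho^lA_l$, and therefore its operator norm, are at most

$$\sum_{a\ge1}N(N\rho^L)^a\le2N^2\rho^L\le1-\rho.$$

In particular, $Z$ is continuous on $[0,\rho]$.

Let $\Lambda$ be the diagonal degree matrix of $H'$. The standard recurrences are $A_2=A_1^2-\Lambda$ and $A_{l+1}=A_lA_1-A_{l-1}(\Lambda-\mathrm{Id})$ for $l\ge2$. They give

$$Z(x)\big(\mathrm{Id}-xA_1+x^2(\Lambda-\mathrm{Id})\big)=(1-x^2)\,\mathrm{Id}.$$

So $Z(x)$ is invertible throughout $[0,\rho]$. Since $Z(0)=\mathrm{Id}$, the matrix $Z(\rho)$ is positive definite.

It follows that all eigenvalues of $Z_0=\sum_{l\le L}\rho^lA_l$ are at least $-(1-\rho)$. On $S\times S$ we have $\Sigma=\rho Z_0+(1-\rho)\mathrm{Id}$, which proves the lemma. □

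### 4.2. Construction

Call a weight vector *$(\Delta,g)$-tree-like*, where $\Delta>0$ and $g$ is an integer, if:

- every weighted degree is at most $\Delta$;
- its support has no cycle of length at most $g$;
- every ball of radius $g$ in its support has at most $n^{1/20}$ vertices.

For example, a graph of maximum degree at most $d$, where $d\ge2$, with weights in $[0,1]$ is $(d,g)$-tree-like whenever its girth exceeds $g$ and $d^{g+1}\le n^{1/20}$.

Fix $0<\varepsilon\le1/2$, and suppose that $\varepsilon^{-C}\le g\le\log n$. Put

$$T=2^{\varepsilon^Cg},\qquad D=2\lceil100T\rceil,\qquad p=\lceil10/\varepsilon\rceil,$$

$$Q=p^2,\qquad\rho=1-1/Q,\qquad L=\lfloor g/(2p)\rfloor.$$

Note that $20\le p\le11/\varepsilon$ and $D\le2^{9\varepsilon^Cg}$. Hence, if $C$ is a sufficiently large absolute constant,

$$\begin{gathered}n\ge n_0,\qquad L\ge g/(4p),\qquad\max(Q!,\,2p^4)\le n^{0.01},\\ D\le e^{g/(40p^3)}\le n^{0.01},\qquad2p^{10}g^2\le e^{g/(10p^3)}.\end{gathered}\tag{9}$$

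These inequalities imply

$$2(DQ)^4(L+1)^2\rho^L\le2D^4p^8g^2e^{-g/(4p^3)}\le p^{-2}=1-\rho.\tag{10}$$

Let $s^\circ$ be $(\Delta,g)$-tree-like, and let $k'$ satisfy $\mathrm{LB}(s^\circ,k')>0$. Fig. 1 describes a family of partitions that lie between the two partitions of Lemma 2.1.

> 1. Take $P^-$ and $P^+$ from Lemma 2.1 for $(s^\circ,k')$. Let $P^+$ split one part of $P^-$ into $U_0,U_1,\dots,U_u$. Call $U_1,\dots,U_u$ *units*. Put $\alpha=(k'-|P^-|)/u$ and $a=\lceil\alpha Q\rceil$.
> 2. Let $H$ be the graph on the units with at most $p$ vertices. Two units are adjacent if an edge in the support of $s^\circ$ joins them.
> 3. Choose a maximal family of disjoint *blocks*. A block consists of $Q$ units of $H$, of equal size, at pairwise distance more than $L$. Number the units of each block from $1$ to $Q$.
> 4. Classify the blocks by the size of their units. Discard classes with fewer than $n^{0.99}$ blocks, and let $B$ be the set of remaining blocks.
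> 5. Let $\Omega$ be the set of $a$-element subsets of $\{1,\dots,Q\}$. A point $z\in\Omega^B$ *selects* $a$ units in each block. Obtain $P_z$ from $P^-$ by making each selected unit a separate part.

*Fig. 1. The partitions $P_z$.*

Let $\Gamma$ be the symmetric group on $\{1,\dots,Q\}$. Then (A1) and (A2) hold.

Units are connected by Lemma 2.1. So a cycle of length $l$ in $H$ yields a cycle of length at most $lp$ in the support of $s^\circ$, and $H$ has no cycle of length at most $2L$. Similarly, since $(L+1)p\le g$, a ball of radius $L$ in $H$ contains at most $n^{1/20}$ units.

For a set $J$ of at most $D$ blocks, give its units centered Gaussian values with covariance $\Sigma$. This is possible by Lemma 4.1 and (10). In each block, select the $a$ units with the largest values. Let $\mu_J$ be the resulting distribution.

### 4.3. Analysis

**Lemma 4.2.** *The family $\mu$ satisfies (A3). If two units in blocks are adjacent in $H$, the probability that exactly one of them is selected is at most $5/(2p)$.*

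**Proof.** The marginals agree because all the covariance matrices are submatrices of $\Sigma$. Values within a block are independent, so the selection in each block is uniform.

Make two blocks neighbors if they contain units at distance at most $L$. A closed neighborhood has at most $Qn^{1/20}\le n^{0.1}$ blocks. If a block has no neighbor in $J$, its values are uncorrelated with all the others, and hence independent of them. This proves (A3).

For the second assertion we may assume $0<a<Q$. Call a unit *high* if its value exceeds the threshold $\eta$ that a standard Gaussian exceeds with probability $a/Q$. Within a block, the set of high units and the set of selected units are nested. The expected size of their difference is

$$\mathbb E\,|\mathrm{Bin}(Q,a/Q)-a|\le\sqrt Q/2.$$

By symmetry, a given unit belongs to the difference with probability at most $1/(2p)$.

Adjacent units have correlation $\rho^2$. Write their values as $G+G'$ and $G-G'$, where $G$ and $G'$ are independent Gaussians of variances $(1+\rho^2)/2$ and $(1-\rho^2)/2$. If exactly one of the units is high, then $|G-\eta|\le|G'|$. The density of $G$ is at most $1/\sqrt\pi$, and $\mathbb E|G'|\le1/p$. So this event has probability at most $2/(p\sqrt\pi)\le3/(2p)$. Adding the two errors of $1/(2p)$ completes the proof. □

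**Lemma 4.3.** *Every $P_z$ has at least $k'-2n/p$ parts. For every $s\ge s^\circ$,*

$$\widetilde{\mathbb E}\,s(P_z)\le\mathrm{LB}(s^\circ,k')+\frac{3\Delta n}{2p}+\|s-s^\circ\|_1.$$

**Proof.** At most $n/p$ units have more than $p$ vertices. For each of the other $p$ sizes, Step 3 leaves at most $Qn^{1/20}$ units, since otherwise another block could be chosen greedily. Step 4 discards at most $Qn^{0.99}$ units of each size. By (9), at most $2n/p$ units lie outside the blocks of $B$. The set $U_0$ is never split off, so

$$|P_z|=|P^-|+a|B|\ge|P^-|+\alpha(u-2n/p)\ge k'-2n/p.$$

Whether a given pair of vertices is separated depends on at most two blocks. By Lemma 3.1(a), we may compute $\widetilde{\mathbb E}\,s(P_z)$ pair by pair, with true probabilities. The weights $s-s^\circ$ contribute at most $\|s-s^\circ\|_1$.

An edge cut by $P^-$ is always cut, and an edge not cut by $P^+$ is never cut. Any other edge in the support of $s^\circ$ is cut exactly when one of its ends lies in a selected unit. By Lemma 4.2, this has probability at most

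$$\frac aQ+\frac5{2p}\le\alpha+\frac3p.$$

Finally, $\|s^\circ\|_1\le\Delta n/2$, and Lemma 2.1 gives

$$s^\circ(P^-)+\alpha\big(s^\circ(P^+)-s^\circ(P^-)\big)=\mathrm{LB}(s^\circ,k').\qquad\square$$

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $\varepsilon^{-C}\le g\le\log n$, and put $T=2^{\varepsilon^Cg}$. Let $s\ge s^\circ\ge0$, where $s^\circ$ is $(\Delta,g)$-tree-like. Let $k\le n$, and let $K$ be a relaxation for $(n,k)$ of size at most $n^T$. Then*

$$\mathrm{val}_K(\tau s)\le\mathrm{LB}(s,k)+\varepsilon\Delta n+\|s-s^\circ\|_1$$

*for all but an $n^{-T}$ fraction of the permutations $\tau$ of $V$.*

**Proof.** Let $\theta$ denote the right-hand side, and put $k'=\min(n,\,k+\lceil2n/p\rceil)$. The slope bound of Section 2.2 gives

$$\mathrm{LB}(s^\circ,k')\le\mathrm{LB}(s^\circ,k)+3\Delta n/p\le\mathrm{LB}(s,k)+3\Delta n/p.\tag{11}$$

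Suppose that $\mathrm{LB}(s^\circ,k')=\mathrm{OPT}(s^\circ,k')$. Then, for every $\tau$,

$$\mathrm{val}_K(\tau s)\le\mathrm{OPT}(s,k)\le\mathrm{OPT}(s^\circ,k')+\|s-s^\circ\|_1\le\theta.$$

This covers the cases $k'=n$ and $\mathrm{LB}(s^\circ,k')=0$.

Otherwise we apply the construction. By Lemma 4.3, every $P_z$ has at least $k$ parts. Put $f(z)=s(P_z)-\theta$. Then $f\le\|s^\circ\|_1\le\Delta n$, and Lemma 4.3 and (11) give

$$\widetilde{\mathbb E}f\le\frac{9\Delta n}{2p}-\varepsilon\Delta n\le-\frac{\varepsilon\Delta n}2.$$

Number the vertices within each unit. Each $\omega=(\pi,\sigma)\in W$ induces a permutation $\hat\omega$ of $V$. It sends unit $j$ of block $i$ to unit $\sigma_i(j)$ of block $\pi(i)$, preserving the vertex numbers, and it fixes all other vertices. All the units lie in one part of $P^-$, so $\hat\omega$ preserves every part of $P^-$. Consequently

$$\hat\omega P_z=P_{\omega z}.$$

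Fix $\tau$, and let $A=\{\omega:\mathrm{val}_K(\tau\hat\omega s)>\theta\}$. For $\omega\in A$, Lemma 2.2 gives

$$f(z)=(\tau\hat\omega s)(\tau P_{\omega z})-\theta=\sum_{r=0}^Ra_r(\omega)\,b_r(\tau P_{\omega z}),$$

with non-negative factors and $R\le n^T$. Since $D\ge200T$, Theorem 3.5 yields

$$\Pr[A]\le\frac2\varepsilon\,(n^T+1)\,n^{-4T}\le n^{-T}.$$

If $\tau$ is uniform, then so is $\tau\hat\omega$. Averaging over $\tau$ proves the theorem. □

For bounded degree, weights in $[0,1]$ and logarithmic girth, we may take $s^\circ=s$ and $g=\Omega(\log n)$. Then $T=n^{\Omega(1)}$ for each fixed $\varepsilon$, which gives the statement in the abstract.

## 5. Random graphs and the integrality gap

### 5.1. Bernoulli random graphs

In $G(n,d/n)$, each pair is an edge independently with probability $d/n$. We give the edges independent weights from a common distribution on $[0,1]$. After scaling, this includes the weight distribution used in the experiments of [21]. "With high probability" means with probability tending to 1 as $n\to\infty$.

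**Theorem 5.1.** *There is an absolute constant $C_1$ with the following property. Fix $0<\varepsilon\le1/2$, and let $d=d(n)$ satisfy $2\le2d\le n^{\varepsilon^{C_1}}$. For each $n$, choose $k\le n$ and a relaxation $K$ for $(n,k)$ of size at most $n^{T_1}$, where*

$$T_1=n^{\varepsilon^{C_1}/\log(2d)}.$$

*Then, with high probability, the weights $s$ of $G(n,d/n)$ satisfy*

$$\mathrm{val}_K(s)\le\mathrm{LB}(s,k)+\varepsilon dn.$$

**Proof.** Put $\Delta=12d/\varepsilon$ and $g=\lfloor\log n/(40\log\Delta)\rfloor$.

The sum of the squared unweighted degrees has mean at most $2d^2n$. By the usual second moment estimates for the numbers of edges and of two-edge paths, it is at most $3d^2n$ with high probability. In that case at most $3d^2n/\Delta=\varepsilon dn/4$ edges meet a vertex of degree more than $\Delta$.

The expected number of cycles of length at most $g$ is at most $gd^g\le n^{1/20}$ for large $n$. So with high probability there are at most $\varepsilon dn/4$ of them.

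Delete the edges at vertices of degree more than $\Delta$, and one edge from each short cycle. The remaining weights $s^\circ$ satisfy $\|s-s^\circ\|_1\le\varepsilon dn/2$.

Put $\varepsilon'=\varepsilon^2/24$. We have $\log\Delta\le\log(2d)\log(12/\varepsilon)$. Hence, if $C_1$ is large enough,

$$(\varepsilon')^Cg\ge\frac{\varepsilon^{C_1}\log n}{\log(2d)}\ge1.$$

Also $\Delta^{g+1}\le n^{1/20}$, so $s^\circ$ is $(\Delta,g)$-tree-like. Theorem 4.4 therefore applies with $\varepsilon'$ in place of $\varepsilon$, and with $T\ge T_1$. Since $\varepsilon'\Delta n=\varepsilon dn/2$, it proves the claimed inequality with high probability for $\tau s$, where $\tau$ is uniform.

The weights $\tau s$ and $s$ have the same distribution and the same Lagrangean bound, so the theorem follows. □

For constant $d$, the theorem covers size $2^{n^c}$ for some $c=c(\varepsilon,d)>0$. For $1\le d\le n^{o(1)}$ we have $T_1\to\infty$, so it covers every polynomial size.

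### 5.2. The factor 2

**Theorem 5.2.** *There is an absolute constant $C_2$ with the following property. Fix $0<\varepsilon\le1/2$, and put $c=\varepsilon^{C_2}$. If $k$ is sufficiently large and $n\ge12k/\varepsilon$, then every relaxation for $(n,k)$ with gap at most $2-\varepsilon$ has size at least $2^{k^c}$.*

**Proof.** Put $r=\lceil11/\varepsilon\rceil$ and $N=rk\le n$. We first reduce to $N$ vertices.

Given a relaxation $K$ for $(n,k)$, add the equations $x_{1v}=0$ for $v>N$. Regard all coordinates that involve such vertices as auxiliary. The result $K'$ is a relaxation for $(N,k)$, because the extra vertices can be placed in the part of vertex 1.

Extend weights $s$ on $N$ vertices to weights $\bar s$ on $n$ vertices as follows. Give each pair $\{1,v\}$ with $v>N$ weight $\|s\|_1+1$, and give the other new pairs weight zero. Then

$$\mathrm{OPT}(\bar s,k)=\mathrm{OPT}(s,k),\qquad\mathrm{val}_{K'}(s)\ge\mathrm{val}_K(\bar s).$$

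So neither the size nor the gap has increased.

Now let $s$ be $G(N,d/N)$ with unit weights and $d=4r^3$.

Every partition with at least $k$ parts has a union of parts $U$ with $k-1\le|U|\le N-k+1$. Indeed, if some part has at least $k-1$ vertices, take that part. Otherwise, add parts until their union first has at least $k-1$ vertices.

For $k\ge r$, the expected number of edges leaving such a set $U$ is at least $(1-2/r)dk$. By Chernoff's bound, the number falls below $1-1/r$ times its mean with probability at most $e^{-dk/(4r^2)}=e^{-N}$. A union bound over the $2^N$ sets shows that, with high probability,

$$\mathrm{OPT}(s,k)\ge(1-3/r)\,dk.$$

On the other hand, convexity and the concentration of the number of edges give, with high probability,

$$\mathrm{LB}(s,k)\le\frac{k-1}{N-1}\,\|s\|_1\le(1+1/r)\,\frac{dk}2.$$

Apply Theorem 5.1 with error parameter $1/(2r^2)$. If $C_2$ is large enough, its size bound exceeds $2^{k^c}$. So if $K'$ has size less than $2^{k^c}$, then with high probability

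$$\mathrm{val}_{K'}(s)\le(1+2/r)\,\frac{dk}2.$$

Since $2(1-3/r)/(1+2/r)\ge2-10/r>2-\varepsilon$, the gap of $K'$ exceeds $2-\varepsilon$. □

## 6. Discussion and comparison with other problems

### 6.1. Comparison with the spanning tree formulation

Consider the relaxation given by $0\le x\le1$ and the requirement that every spanning tree of the complete graph have $x$-weight at least $k-1$. Its value is exactly $\mathrm{LB}(s,k)$ [7], so its gap is at most 2 [21]. Martin's formulation of the spanning tree polytope [16], together with linear programming duality, expresses it with $O(n^3)$ inequalities.

Theorem 5.2 therefore shows that 2 is the best constant gap attainable for all $k$ by relaxations of polynomial size, or even of size $2^{n^{o(1)}}$. On the instances of Theorems 4.4 and 5.1, this one formulation is as strong as any other within the stated size bounds, up to the stated error.

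### 6.2. Cuts with a side of prescribed size

The same proof applies to minimum bisection and small-set expansion. Define a *$k$-set relaxation* as in Section 1.1, using only the partitions $\{U,V\setminus U\}$ with $|U|=k$.

**Proposition 6.1.** *For $1\le k\le n/2$, Theorems 4.4 and 5.1 hold for $k$-set relaxations, with $\mathrm{LB}(s,k)$ replaced by zero.*

**Proof.** Take single vertices as units, and let $H$ be the support of $s^\circ$. Choose $h=\lfloor(1-1/p)n/Q\rfloor$ blocks greedily. By (9), this is possible and $h\ge n^{0.99}$. The number $m$ of remaining vertices lies between $n/p$ and $2n/p$.

Put $a=\lfloor kQ/n\rfloor$. Then $0\le k-ah\le m/2+h\le m$. Let $U$ consist of the selected units and a fixed set of $k-ah$ remaining vertices.

By Lemma 4.2, the value of $\widetilde{\mathbb E}$ on the $s^\circ$-weight of this cut is at most

$$\frac5{2p}\cdot\frac{\Delta n}2+\Delta m\le\frac{\varepsilon\Delta n}2.$$

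The relabeling argument in Theorem 4.4 and the proof of Theorem 5.1 now apply unchanged. □

Suppose that $k/n$ is a fixed fraction and $d$ is a large enough constant. Chernoff's bound then shows that, with high probability, every $k$-set in the unweighted graph $G(n,d/n)$ has at least $(1-\varepsilon)dk(1-k/n)$ outgoing edges. A given relaxation of size $2^{n^{o(1)}}$ certifies only $o(n)$ of them. In particular, relaxations of that size cannot have constant gap for minimum bisection.

### 6.3. Limitations of the method

The random relabeling in Theorem 4.4 is necessary, because a relaxation may contain the inequality $s\cdot x\ge\mathrm{OPT}(s,k)$ for one particular $s$.

Some restriction on the graph is also necessary. The complete graph with unit weights has $\mathrm{LB}=(k-1)n/2$ and $\mathrm{OPT}=(k-1)(n-k/2)$. A single symmetric inequality closes this gap.

The results do not cover semidefinite programs, or linear programs whose constraints are chosen after seeing the weights. We have not tried to optimize the exponents.

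## 7. Conclusion

The factor 2 obtained from network strength cannot be improved by a constant, for all $k$, with weight-independent linear constraints of size $2^{n^{o(1)}}$. On randomly labeled graphs of bounded degree, bounded weights and logarithmic girth, and on Bernoulli graphs of constant average degree, such formulations improve on the Lagrangean bound by only $o(n)$, with high probability.

Two questions are not settled here. One is the best dependence of the exponent $c$ on $\varepsilon$ in Theorem 5.2. The other is whether that theorem extends to semidefinite relaxations.
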